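# Waiting for the First Matching Sibling Gives a Short Proof That SibPO Is Strictly Proper on Finite Outcome Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Sibling-paired policy optimization (SibPO) rewards a generated video for matching one recorded future and corrects this reward using the other generations of its group. Li, Jia and Chen determined its expected update for one history and finitely many outcome cells, before clipping and KL regularization. At unit sibling weight, the objective is strictly proper for independent siblings, acquires a nonnegative penalty under shared noise, and is linear for siblings from a fixed pool. We give a simpler proof under the same assumptions. When the siblings are read in random order, the two polynomial estimators in the reward become the mean capped waiting time for the first match and the probability of a match within the cap. At unit sibling weight, the mean reward of a cell is then visibly decreasing in its model frequency and zero at its data frequency. This yields both the unique maximizer and the sign of the penalty, with no second-derivative estimate. The proof covers every group size $G\ge2$ and truncation order $M\le G-2$. With at least two cells, it also rules out every other sibling weight at each such order.

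## 1. Introduction

A world model used as a simulator should generate each possible outcome at its true rate, although training sees only one future of each history. A reward for mere agreement with that future favors the likeliest outcome. Li, Jia and Chen [9] repair it with the *siblings* of a generation, the other members of its training group. Their main theorem [9, Proposition 1] identifies the objective for three ways of drawing siblings and singles out the one that is strictly proper.

Their proof, the only earlier proof of the full theorem that we know, uses a separate argument for each conclusion. It averages two estimators built from elementary symmetric polynomials and obtains the unique maximizer from the convexity of a Bregman generator. Shared noise requires convexity of the divergence in its second argument, which Bregman divergences lack in general, so a second derivative is bounded from below. Other sibling weights are treated by Karush–Kuhn–Tucker (KKT) conditions when the weight is zero, and by the energy distance when the truncation order is zero.

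We derive all of these conclusions from one formula, the mean of a reward that waits for the first matching sibling. Our contributions concern the unclipped, unregularized expected update of one history on finitely many cells, under the assumptions of [9].

- We express the reward through a single waiting time, which removes the symmetric polynomials (Section 4).
- We prove the main theorem from the monotonicity of the mean reward and its value at the data frequency. This includes the closing uniqueness claim, in the sense fixed in Section 3.1, for every sibling weight and admissible order (Proposition 1).
- We recover the companion result on group advantages, whose two nontrivial parts take one paragraph each (Proposition 2).

The whole proof of the main theorem is Appendices A.1 and A.2. It uses no result of [9].

## 2. Related Work

The ingredients come from sequential estimation, peer prediction and scoring rules. Our contribution is to combine them into a proof of this theorem.

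**Waiting for a match is a classical way to estimate an inverse frequency.** The idea is that of inverse binomial sampling [7], which van Opheusden, Acerbi and Ma [12] use to estimate the log-likelihood of a simulator. MaxRL [11] obtains the truncated inverse-frequency weight from a group of fixed size. Our form of the sibling term is the pass@$k$ estimator of [2], with agreement counted as success. Walder and Karkhanis [13] derive that estimator by averaging over subsets, as we do.

**Peer prediction already uses the default reward formula.** The robust Peer Truth Serum of Radanovic, Faltings and Jurca [10] divides agreement with a peer by an empirical frequency and subtracts one. Section 4.2 shows that the default SibPO reward is the same formula. Its mean is computed in [10, Lemma 4.1], restated in [8, Proposition 1], where it serves to analyze incentives for truthful reporting.

**Proper objectives and concave potentials arise by integrating payoffs.** The integral and Bregman representations of proper scores are surveyed in [6], and Frongillo, Kimpara and Waggoner [4] characterize the proper divergences that finite samples can implement. Integrating monotone costs into a convex potential goes back to traffic equilibrium [1], and we borrow that device. Fan [3] splits finite-group MaxRL into a proper score and a label-free term, and computes the bias of the group mean for the quadratic score. Gao et al. [5] study group baselines for other group-dependent rewards.

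## 3. Problem and Analysis

### 3.1 Problem Definition

Fix a history and omit it from the notation. Every video falls into one of finitely many outcome cells, of which there are at least two. The recorded future has cell $a_y$ with distribution $Q=(q_a)$. Generation $g\in\{1,\dots,G\}$ has a sampling trajectory $\tau_g$ with density $\pi_\theta$, a score $S_g=\nabla_\theta\log\pi_\theta(\tau_g)$, and a cell $a_g$ with distribution $P=(p_a)$.

Put $\kappa_{gj}=\mathbf 1\{a_g=a_j\}$ and $\kappa_{gy}=\mathbf 1\{a_g=a_y\}$, and let $e_m$ be the elementary symmetric polynomial of degree $m$. For an order $M$ and a sibling weight $\lambda\in\mathbb R$, the reward of [9] is

$$
\begin{aligned}
r_g&=\kappa_{gy}\,\omega_g-\lambda\rho_g,\qquad
\omega_g=\sum_{m=0}^{M}\frac{e_m(\{1-\kappa_{gj}\}_{j\ne g})}{\binom{G-1}{m}},\\
\rho_g&=\frac1{G-1}\sum_{j\ne g}\kappa_{gj}\sum_{m=0}^{M}\frac{e_m(\{1-\kappa_{gk}\}_{k\ne g,j})}{\binom{G-2}{m}}.
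\end{aligned}
\tag{1}
$$

With a baseline $b_g$, the *expected update* is $\mathbb E[(r_g-b_g)S_g]$. An *objective* is a function whose gradient in $\theta$ equals this update. There are three pairings.

- **Independent siblings.** The $G$ trajectories are i.i.d.
- **Shared noise.** They are i.i.d. given random numbers $u$ whose law does not depend on $\theta$. Their conditional cell distribution is $P_u$, so $P=\mathbb E_uP_u$.
- **Fixed pool.** The siblings come from other histories, independently of $\tau_g$, and their law is held fixed as $\theta$ varies.

Let $w_M(t)=\sum_{m=0}^M(1-t)^m$, and choose $W_M'=w_M$, $V_M'(t)=t\,w_M(t)$ and $\phi''=w_M$. The divergence of [9] is a sum of Taylor remainders of $\phi$, which we write in integral form:

$$
D_M(Q\Vert P)=\sum_a\big[\phi(q_a)-\phi(p_a)-\phi'(p_a)(q_a-p_a)\big]
=\sum_a\int_{p_a}^{q_a}(q_a-t)\,w_M(t)\,dt.
\tag{2}
$$

An objective is *strictly proper* if, for every $Q$, each model with $P=Q$ scores strictly higher than each model with $P\ne Q$. Models range over all cell distributions, or over all conditional distributions $u\mapsto P_u$ when noise is shared. This is our reading of "$P=Q$ is the unique maximizer" in [9]. Appendix A.4 explains why these quantifiers are needed.

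### 3.2 Analysis

**The product form of the mean reward hides its monotonicity.** In [9], a cell $a$ with model frequency $t$ has mean reward $(q_a-t)\,w_M(t)$ at $\lambda=1$. For $M\ge1$ and $t>q_a$, the first factor becomes more negative while the second shrinks. The second-derivative estimate in [9] decides which effect wins.

**The waiting-time form has no competing terms.** The same mean equals $q_aw_M(t)+(1-t)^{M+1}-1$, a constant plus a nonnegative combination of powers of $1-t$. The geometric sum behind this equality also enters the estimate of [9], in differentiated form. Using it before differentiating leaves nothing to estimate.

## 4. Method

### 4.1 First-Match Form of the Reward

Read the $G-1$ siblings of generation $g$ in an independent, uniformly random order $\sigma$. Let $T$ be the position of the first sibling in cell $a_g$, with $T=\infty$ if there is none. For $M\le G-2$, Lemma S1 shows that every group satisfies

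$$
r_g=\mathbb E_\sigma\big[\kappa_{gy}\min(T,M+1)-\lambda\,\mathbf 1\{T\le M+1\}\big].
\tag{3}
$$

A generation thus searches at most $M+1$ siblings for its own outcome. It earns the length of the search if it agrees with the record, and it pays $\lambda$ if the search succeeds.

### 4.2 Closed Form at the Default Order

This consequence is not needed for the proofs. Let $M=G-2$, and let $N$ count the generations in cell $a_g$, including $g$. If $N=1$, then $T=\infty$. Otherwise $T\le G-1$, and each of the $G-N$ differing siblings precedes all matching ones with probability $1/N$. Hence $\mathbb E_\sigma T=1+(G-N)/N=G/N$, and

$$
r_g=\begin{cases}\kappa_{gy}\,G/N-\lambda,&N\ge2,\\ \kappa_{gy}\,(G-1),&N=1.\end{cases}
\tag{4}
$$

A group of eight that splits six to two has weights $8/6$ and $8/2$, which are the values $1.33$ and $4.00$ computed in [9].

Let $\hat p$ be the frequency of $a_g$ among the siblings and the record together. At $\lambda=1$, Eq. (4) equals $\kappa_{gy}/\hat p-1$ if $\hat p>0$, and $0$ otherwise. This is the payment formula of [10], with the record as the peer.

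## 5. Theory

We work in the setting of Section 3.1, without clipping or a KL penalty, and keep the assumptions of [9].

- **(A1)** The record is independent of all model randomness.
- **(A2)** $0\le M\le G-2$.
- **(A3)** Trajectory log-densities are differentiable, and the expectations involved exist and commute with $\nabla_\theta$.

The baseline is any function of the record, the other generations and, if present, $u$. Appendix A contains the proofs.

**Proposition 1 (The objective of each pairing; [9, Proposition 1]).** *Assume (A1)–(A3).*

1. *Independent siblings have the objective*
$$
F(P)=\sum_a\big[q_aW_M(p_a)-\lambda V_M(p_a)\big]+\mathrm{const},
\tag{5}
$$
*where we choose the constant so that $F(Q)=0$. It is strictly concave for $\lambda>0$. For $\lambda=1$ it equals $-D_M(Q\Vert P)$, and its only maximizer is $Q$.*

2. *Shared noise has the objective $\mathbb E_uF(P_u)$. For $\lambda=1$ this equals $-D_M(Q\Vert P)-\Gamma_u^M$, where*
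$$
\Gamma_u^M=\mathbb E_uD_M(Q\Vert P_u)-D_M(Q\Vert P)\ge0,
\tag{6}
$$
*with equality exactly when $P_u=P$ almost surely.*

3. *A fixed pool has an objective that is linear in $P$. So does every pairing when $M=0$ and $\lambda=0$.*

*Suppose that the shared noise is not almost surely constant. Then, at each order $M$, the only strictly proper choice among these pairings and all weights $\lambda$ is independent siblings with $\lambda=1$.*

The closing claim holds at each order separately, so no choice of truncation rescues another weight or pairing. The next result concerns the passage from rewards to advantages.

**Proposition 2 (The effect of group advantages; [9, Proposition 2]).** *Assume (A1)–(A3) and independent siblings, and consider the update $\frac1G\sum_gA_gS_g$. Write $\bar r=\frac1G\sum_gr_g$.*

1. *For a scale $c>0$ fixed before the group is drawn, $A_g=(r_g-b_g)/c$ has the objective $F/c$.*

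2. *The advantage $A_g=r_g-\bar r$ has the objective*
$$
F(P)-\frac1G\sum_ap_a(q_a-\lambda p_a)\,w_M(p_a).
\tag{7}
$$
*Subtracting the mean of the other rewards instead multiplies this by $G/(G-1)$. For $M=0$, both objectives are, up to constants, positive multiples of Eq. (5) with $\lambda$ replaced by $\lambda\frac{G-2}{G-1}$.*

3. *For two cells and $0\le\lambda\le1$, standardizing $(r_g)$ by its group mean and standard deviation gives the same advantages as standardizing $(\kappa_{gy})$. Constant vectors are standardized to zero.*

In Part 3 we state the condition $\lambda\ge0$, which the proof in [9] also uses.

## 6. Conclusion

On finite outcome cells, the sibling-paired reward is a capped search for the first match, and the main theorem of [9] can be read from the mean $f_a$ of this reward. Both proofs use the score-function identity, conditioning on the shared noise and Jensen's inequality. Table 1 lists the steps that change.

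**Table 1. What each conclusion requires in the two proofs.**

| Conclusion | Proof in [9] | This proof |
|---|---|---|
| Mean reward | Unbiasedness of two estimators | One waiting time |
| Unique maximizer at $\lambda=1$ | Convexity of the Bregman generator | $f_a$ decreases and $f_a(q_a)=0$ |
| $\Gamma_u^M\ge0$ | Lower bound on a second derivative | The same monotonicity |
| Failure at $\lambda=0$, $M\ge1$ | Concavity of $W_M$ and KKT conditions | The value $f_a(q_a)$ |
| Failure at $\lambda\ne1$, $M=0$ | Energy-distance decomposition | The same value |
| Failure at other $\lambda\ne1$ | Numerical instances | The same value |

## Appendix A. Proofs

### A.1 The First Matching Sibling

**Lemma S1.** *Under (A2), Eq. (3) holds in every group.*

*Proof.* The first $m$ siblings form a uniform $m$-subset, so the term of order $m$ in $\omega_g$ is $\Pr_\sigma(T>m)$. The sibling in position $m+1$ is a uniform $j\ne g$, preceded by a uniform $m$-subset of the remaining $G-2$. So the terms of order $m$ in $\rho_g$ add up to $\Pr_\sigma(T=m+1)$. Summing over $0\le m\le M$ gives $\omega_g=\mathbb E_\sigma\min(T,M+1)$ and $\rho_g=\Pr_\sigma(T\le M+1)$. ∎

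### A.2 Proof of Proposition 1

Let $r(a)$ be the reward with $a$ substituted for $a_g$. By (A3), $\mathbb E[\mathbf 1\{a_g=a\}S_g]=\nabla p_a$, which is the score-function identity [14]. Summing over $a$ gives $\mathbb ES_g=0$. If the siblings are independent of $\tau_g$, then by (A1) so are $r(a)$ and $b_g$, and therefore

$$
\mathbb E[(r_g-b_g)S_g]=\sum_a\mathbb E[r(a)]\,\nabla p_a.
\tag{S1}
$$

**Independent siblings.** The shuffled siblings are still i.i.d., so the waiting time for cell $a$ satisfies $\Pr(T>m)=(1-p_a)^m$ for $m\le G-1$. By Lemma S1 and (A1), $\mathbb E[r(a)]=f_a(p_a)$, where

$$
f_a(t)=q_a\sum_{m=0}^M(1-t)^m+\lambda(1-t)^{M+1}-\lambda=(q_a-\lambda t)\,w_M(t).
\tag{S2}
$$

The second equality is the geometric sum. By Eq. (S1), the objective is

$$
F(P)=\sum_a\int_{q_a}^{p_a}f_a(t)\,dt.
$$

The second form of $f_a$ gives Eq. (5) and, for $\lambda=1$, the negative of Eq. (2). The first form is strictly decreasing on $[0,1]$ when $\lambda>0$, so $F$ is strictly concave. For $\lambda=1$ we also have $f_a(q_a)=0$, so each integral is negative unless $p_a=q_a$.

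**Shared noise.** Apply Part 1 given $u$ and average, using (A3), to obtain the objective $\mathbb E_uF(P_u)$. For $\lambda=1$, $\Gamma_u^M=F(\mathbb E_uP_u)-\mathbb E_uF(P_u)$. Jensen's inequality for the strictly concave $F$ gives Eq. (6) and its equality case.

**The linear cases.** For a fixed pool, $\mathbb E[r(a)]$ does not depend on $\theta$, so Eq. (S1) is the gradient of $\sum_a\mathbb E[r(a)]\,p_a$. For $M=\lambda=0$, $f_a=q_a$. Hence $F$ is linear up to a constant, and $\mathbb E_uF(P_u)=F(P)$.

**No other choice is strictly proper.** Part 1 shows that independent siblings with $\lambda=1$ are strictly proper. For the converse, take any $Q$ with two cells satisfying $q_a>q_b>0$. Let $v=\delta_a-\delta_b$ be the difference of their point masses.

- *Fixed pool.* A linear objective attains its maximum at a point mass, and $Q$ is not one.
- *Independent siblings or shared noise, $\lambda\ne1$.* The derivative of $F$ at $Q$ along $v$ is
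$$
f_a(q_a)-f_b(q_b)=(1-\lambda)\big[(1-q_b)^{M+1}-(1-q_a)^{M+1}\big]\ne0.
$$
So one of $Q\pm\varepsilon v$ scores higher than $Q$ for small $\varepsilon>0$. Under shared noise, use models that ignore $u$.
- *Shared noise, $\lambda=1$.* Let $P_u=Q+\zeta(u)v$, where $\zeta$ has mean zero, is not almost surely zero, and satisfies $|\zeta|<q_b$. This model has $P=Q$ and scores $-\Gamma_u^M<0$. A model that ignores $u$ and has distribution $Q+\varepsilon v$ scores $F(Q+\varepsilon v)$, which tends to $0$ with $\varepsilon$. It therefore scores higher for small $\varepsilon>0$. ∎

### A.3 Proof of Proposition 2

Part 1 is Part 1 of Proposition 1 divided by $c$.

For Part 2, $\sum_gS_g$ is the score of the whole group, so
$$
\mathbb E\Big[\bar r\sum_gS_g\Big]=\nabla\,\mathbb E\bar r=\nabla\sum_ap_af_a(p_a).
$$
Dividing by $G$ and subtracting from $\nabla F$ gives Eq. (7). The other baseline satisfies $r_g-\frac1{G-1}\sum_{j\ne g}r_j=\frac G{G-1}(r_g-\bar r)$. At $M=0$, Eq. (7) equals $\frac{G-1}G\sum_a\big[q_ap_a-\lambda\frac{G-2}{G-1}\frac{p_a^2}2\big]$ up to a constant.

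For Part 3, generations in the same cell have the same reward, which settles unanimous groups. In a mixed group, $\Pr_\sigma(T>1)>0$ for every generation. If $\kappa_{gy}=1$, the bracket in Eq. (3) is nonnegative, and it is positive when $T>1$, so $r_g>0$. If $\kappa_{gy}=0$, then $r_g\le0$. With two cells, $(r_g)$ is thus an increasing affine image of $(\kappa_{gy})$, and standardization removes the affine map. ∎

### A.4 Scope of the Results

The closing claim of [9, Proposition 1] is stated without quantifiers on the data or the model, and it would be false under two other readings.

First, it cannot hold for each $Q$ separately. If $Q$ is uniform, all values $f_a(q_a)$ coincide, so $Q$ is the unique maximizer of $F$ for every $\lambda>0$. Appendix A.2 shows that all other choices fail whenever $Q$ has two distinct positive masses.

Second, it cannot mean only that every unrestricted maximizer has marginal $Q$. Shared noise with $\lambda=1$ has that property too, because by Parts 1 and 2 its maximizers are exactly the models with $P_u=Q$ almost surely. This agrees with the remark in [9] that a model able to ignore $u$ escapes the bias. What fails under shared noise is the ranking: a model with wrong frequencies can score above one with correct frequencies.

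The propositions identify objectives and their maximizers. We make no claim about the convergence of clipped or regularized training, or about kernels other than the indicator of equal cells.
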